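\documentclass[12pt, oneside]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\aut}{\mathrm{aut}}
\newcommand{\sub}{\mathrm{sub}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bmu}{\overline{\mu}}

\begin{document}

\title[Subgraph Frequencies and Monotone Outcomes]{Subgraph Frequencies Determine the Monotone Outcomes of Subgraph Generated Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
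A subgraph generated model (SUGM) is fit to a few subgraph frequencies and then used to predict global outcomes, such as connectivity or the reach of a contagion. We ask whether the former pin down the latter. We prove that if two SUGMs nearly agree on the frequencies of the pieces of their generating subgraphs, then the network drawn from one can be placed, with high probability, between two networks drawn from the other with its rates multiplied by $1-\eps$ and $1+\eps$. This brackets all monotone outcomes at once. The models may use different subgraphs, be arbitrarily heterogeneous, and have asymptotically singular distributions. For homogeneous models whose probabilities are powers of the number of nodes, agreement of frequencies is also necessary, and one observed network suffices for prediction. When all subgraphs form in comparable numbers we classify the models completely: each is equivalent to exactly one model built from ``cohesive'' subgraphs.
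\end{abstract}

\maketitle

\section{Introduction}

Researchers usually estimate a model of network formation in order to say something about what happens on the network. They want to know whether information reaches most households, how far a default spreads, or whether the network survives the loss of a few nodes. These outcomes depend on the whole network, while the model is fit to a handful of local statistics.

The subgraph generated models (SUGMs) of \citet{CJ} are a good example. Links, triangles and other small subgraphs form independently, and only their union is observed. Chandrasekhar and Jackson prove that, for a fixed list of subgraphs, different parameters give different distributions. They then fit link and triangle frequencies to village networks, and find that the fitted model also does well on features that played no part in the fit, including the giant component and the largest eigenvalue.

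This raises a question that identification does not answer. Suppose that the network comes from one SUGM, and that the researcher has found another, possibly built from other subgraphs, with nearly the same small-subgraph frequencies. Must the second model get the global outcomes right?

We show that it must, up to a small rescaling of its rates, for every outcome that is monotone in the set of links. This is a special feature of SUGMs. For general random networks, even exact agreement on all sets of $k$ links leaves percolation undetermined \citep{BGP}.

\subsection{Earlier Comparisons of Random Networks}

One line of work studies unions of random subgraphs one outcome at a time. \citet{BJR} treat the giant component. \citet{AMP} find thresholds for connectivity, perfect matchings and Hamilton cycles. \citet{XP} show that several centrality measures in a SUGM are close to those of its expected adjacency matrix.

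A second line, the closest to ours, compares a dependent model with an independent-link model. \citet{FSS} and \citet{BBN} determine ranges in which random intersection graphs, which are unions of random cliques, are close to Erd\H{o}s--R\'enyi graphs in total variation. \citet{Ryb} gives couplings that transfer monotone properties between the two. \citet{Rio} and \citet{Hec} embed a union of independent cliques in a denser Erd\H{o}s--R\'enyi graph. \citet{FGS} and \citet{Spi} compare general Poisson unions of sets with product measures. The two-sided ``sandwich'' form of comparison is due to \citet{KV04}, and \citet{BB} establish one for high-dimensional geometric graphs.

In all of these comparisons one side has independent links. In ours both sides may be strongly clustered, and the hypothesis concerns only observable frequencies. We know of no earlier result that derives a monotone coupling of two such models from agreement of their moments, nor of a classification of SUGMs by their monotone outcomes.

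\subsection{Our Approach}

Section \ref{sec:model} sets up the model, allowing each possible subgraph its own probability. Section \ref{sec:compare} states the main result, Theorem \ref{thm:main}. It holds at every network size, and the relative accuracy it asks of the frequencies is only an inverse power of the logarithm of the number of links.

In Section \ref{sec:large} we turn to the growing sequences of networks studied by Chandrasekhar and Jackson. There, agreement of frequencies is necessary and sufficient (Theorem \ref{thm:iff}), and the required accuracy is available from a single network (Corollary \ref{cor:one}). Theorem \ref{thm:class} says which lists of subgraphs are interchangeable. Each subgraph breaks into canonical components, and only the numbers of components of each shape matter. Section \ref{sec:apps} works through examples, and the proofs are in the appendices.

We borrow three standard ideas. These are the comparison of derivatives along a path of parameters, as in \citet{AG}; concentration of polynomials, as in \citet{KV00}; and the uncrossing of partitions used in rigidity theory, as in \citet{LY}. The new step is a procedure that cancels the difference between two SUGMs from the largest subgraphs down, using only the closeness of their frequencies.

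\section{Subgraph Generated Models and Monotone Outcomes}\label{sec:model}

\subsection{Networks and Rates}

Fix a finite set of potential links. These may be undirected, directed, or of several kinds. Networks and subgraphs are sets of links. Fix $k\geq 1$ and let $\cA$ be the family of nonempty sets of at most $k$ links.

A SUGM is described by a vector of \emph{rates} $\lambda\in[0,\infty)^{\cA}$. Each $A\in\cA$ forms independently with probability $\beta_A=1-e^{-\lambda_A}$, and $g(\lambda)$ is the union of those that form. Equivalently, $A$ arrives a Poisson number of times with mean $\lambda_A$. Thus $g(\lambda+\lambda')$ is the union of independent draws of $g(\lambda)$ and $g(\lambda')$. The rates can depend in any way on node characteristics.

\subsection{Frequencies and Direct Rates}

For $F\in\cA$ let
\[
\pi_F=\Pr\left(F\subseteq g(\lambda)\right)\qquad\text{and}\qquad \mu_F=\sum_{A\supseteq F}\lambda_A .
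\]
We call $\pi_F$ the \emph{frequency} of $F$ and $\mu_F$ its \emph{direct rate}. The direct rate accounts for $F$ appearing within one generating subgraph. The frequency also accounts for incidental generation, in which several subgraphs each supply part of $F$. The model is \emph{$L$-bounded} if each single link has direct rate at most $L$. This only keeps link probabilities away from one.

Given two models $\lambda$ and $\lambda'$, we mark the quantities of the second with primes. Let $\cF$ consist of the nonempty subsets of subgraphs that have positive rate in either model, and set
\[
\kappa=\max_{F\in\cF}\frac{|\pi_F-\pi'_F|}{\max(\pi_F,\pi'_F)},\qquad
\Lambda=\sum_{A\in\cA}(\lambda_A+\lambda'_A).
\]
We assume $\Lambda>0$. For $L$-bounded models, $\Lambda$ has the order of the expected number of links in the two networks.

\subsection{Monotone Outcomes}

An outcome is a real function $f$ of the network. It is \emph{increasing} if $u\subseteq u'$ implies $f(u)\leq f(u')$, and \emph{monotone} if $f$ or $-f$ is increasing. Examples are the size of the largest component, the number of isolates, the largest eigenvalue, the number of links that lie in triangles, and the reach of a contagion in which a node adopts once a given number of its neighbors have.

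\section{Comparing Two Models}\label{sec:compare}

\subsection{The Challenge of Comparison}

If close frequencies forced close rates, we could couple the two models subgraph by subgraph. Incidental generation prevents this. A subgraph may supply all the links of a network and yet account for a vanishing share of its own appearances.

The distributions need not be close either. Consider a model on $n$ nodes in which only four-cycles form, with average degree of order $n^{2/5}$, and a links-only model with the same density. Their frequencies of the four-cycle and all its subgraphs agree to first order. In the first model only $O(n^{4/5})$ links are expected to be generated twice, so almost every node has even degree. In the second, about half of the nodes do. The total variation distance therefore tends to one.

\subsection{A General Comparison Result}

\begin{theorem}\label{thm:main}
For every $k$ and $L$ there is a constant $K$ such that the following holds for all $L$-bounded SUGMs $\lambda,\lambda'$ and all $\eps,\delta\in(0,1/2]$.
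\begin{enumerate}
\item[(i)] If $\kappa\leq\left(\eps/\log(3+\Lambda/\delta)\right)^{K}$, then there is a coupling under which
\begin{equation}\label{sandwich}
g\left((1-\eps)\lambda'\right)\ \subseteq\ g(\lambda)\ \subseteq\ g\left((1+\eps)\lambda'\right)
\end{equation}
with probability at least $1-\delta$.
\item[(ii)] If $\kappa\leq\eps^{K}$, then there is a coupling under which $\E\left|g(\lambda)\,\triangle\, g(\lambda')\right|\leq\eps\Lambda$.
\end{enumerate}
\end{theorem}

Part (i) implies that every increasing outcome with values in $[0,1]$ satisfies
\[
\E f\left(g((1-\eps)\lambda')\right)-\delta\ \leq\ \E f\left(g(\lambda)\right)\ \leq\ \E f\left(g((1+\eps)\lambda')\right)+\delta .
\]
A researcher can therefore bracket the truth by simulating the fitted model at two nearby scales. Part (ii) has no dependence on the size of the network. It says that the two networks can be made to share all but a small fraction of their links, and so it also covers non-monotone outcomes that are insensitive to such changes.

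To see the idea, set aside a small fraction of the rates and use it to generate a \emph{reserve} network, in which every piece of every subgraph forms on its own. Adding a subgraph to the reserve is the same as adding its pieces one after another. If the subgraph is mostly generated incidentally, the reserve already contains many configurations like the earlier pieces, so each new piece acts as if it had been placed independently. Such a subgraph can be exchanged for its pieces. If instead a substantial share of its appearances is direct, then the two models must nearly agree on its direct rate. The proof applies this dichotomy repeatedly to $\lambda'-\lambda$ until nothing is left.

\subsection{Discussion of the Logarithm}

Some power of the logarithm is needed in part (i). Let $\lambda$ generate only two-stars and $\lambda'$ only links, uniformly on $n$ nodes, with each link having direct rate $d/n$, where $d=\frac12\log n$. Link frequencies agree, and two-star frequencies differ by a factor $1+O(1/d)$. So $\kappa=O(1/\log n)$.

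A node is isolated with probability $(1+o(1))e^{-3d/4}$ in $g(\lambda)$, and with probability $(1+o(1))e^{-(1-\eps)d}$ in $g((1-\eps)\lambda')$. In both models the probability that two nodes are isolated is within a factor $1+O(d/n)$ of the product, so the numbers of isolates are concentrated. For fixed $\eps<1/4$, the left inclusion in \eqref{sandwich} thus fails with probability tending to one, under every coupling.

\section{Large Networks}\label{sec:large}

\subsection{Sequences of Models}

We now consider undirected networks on $n\to\infty$ nodes, without covariates. Graphs have no isolated nodes, and $v(F)$ is the number of nodes of $F$. A \emph{power sequence} has a fixed, finite, nonempty list of non-isomorphic graphs $H_\ell$, its \emph{types}. Each copy of $H_\ell$ forms with probability
\[
\beta_\ell=b_\ell\, n^{x_\ell-v(H_\ell)},\qquad b_\ell>0,\quad 0<x_\ell<2 .
\]
The number of copies that form is then of order $n^{x_\ell}$. These are the complete and growing sequences of \citet{CJ}, with $x_\ell=m_\ell-h_\ell$ in their notation. We place no restriction on incidental generation.

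Two power sequences are \emph{monotone equivalent} if, for each fixed $\eps\in(0,1)$, there are couplings under which \eqref{sandwich} holds with probability tending to one.

\begin{theorem}\label{thm:iff}
Two power sequences are monotone equivalent if and only if $\pi_F/\pi'_F\to1$ for every subgraph $F$ of a type of either sequence.
\end{theorem}

In particular, monotone equivalence is an equivalence relation, and it is decided by finitely many moments.

\subsection{Prediction from a Single Network}

Let $N_F(g)$ be the number of copies of $F$ in $g$. Suppose that one network $g$ is observed from a power sequence $\lambda$. Let $\cH$ be a finite family of graphs that is closed under taking nonempty subgraphs, contains the true types, and has $\E N_F(g)\to\infty$ for all $F\in\cH$. The subgraphs of the true types always form such a family.

Fix $L>0$ and let $t_n=\exp(-\sqrt{\log n})$. Call $\lambda'$ a \emph{fit} if it is $L$-bounded, gives equal rates to isomorphic subgraphs, uses only types from $\cH$, and satisfies
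\[
\left|\E N_F(g(\lambda'))-N_F(g)\right|\leq t_n N_F(g)\qquad\text{for all }F\in\cH .
\]

\begin{corollary}\label{cor:one}
There is a sequence $\eps_n\to0$ such that, with probability tending to one, a fit exists and every fit $\lambda'$ has the following property. A new draw from the true model can be coupled so that \eqref{sandwich} holds, with $\eps=\eps_n$, with probability at least $1-1/n$.
\end{corollary}

The fitted rates need not be close to the true ones. In the four-cycle example of Section \ref{sec:compare}, the links-only model is a fit.

\subsection{Which Subgraphs Matter}

Suppose now that all types have a common exponent $x_\ell=x$, the benchmark case in \citet{CJ}. The average degree has order $n^{x-1}$, and a subgraph $F$ of a type has direct rate of order $n^{x-v(F)}$.

Call a nonempty graph $F$ \emph{cohesive} (at $x$) if
\[
v(F)-x\ \leq\ \sum_{B\in\cP}\left(v(B)-x\right)\qquad\text{for every partition $\cP$ of the links of $F$.}
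\]
This says that no way of assembling $F$ from pieces is of larger order than forming it directly. The \emph{components} of a graph (at $x$) are its maximal cohesive subgraphs. Single links are always cohesive.

\begin{lemma}\label{lem:components}
The components of a graph partition its links.
\end{lemma}

The expected number of copies of $H_\ell$ that form is asymptotic to $y_\ell n^x$, where $y_\ell=b_\ell/\aut(H_\ell)$ and $\aut$ counts automorphisms. The \emph{profile} of the sequence assigns to each cohesive graph $J$ the number
\[
z_J=\sum_\ell y_\ell\cdot\#\{\text{components of $H_\ell$ isomorphic to $J$}\}.
\]

\begin{theorem}\label{thm:class}
Two power sequences with common exponent $x\in(0,2)$ are monotone equivalent if and only if they have the same profile. Consequently, each is monotone equivalent to exactly one power sequence with exponent $x$ whose types are all cohesive.
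\end{theorem}

That sequence is obtained by cutting every type into its components and letting the components form independently. The theorem covers every $x$, including the values at which the components change.

\section{Applications}\label{sec:apps}

\subsection{Example 1: How Components Change with Density}

For $x\leq1$, a graph is cohesive exactly when it is connected. With bounded average degree, therefore, distinct models with connected types are never equivalent.

For $x>1$, a cohesive graph cannot have a cut node, so trees dissolve into links. Comparing a cycle of length $m$ with its partition into links then shows that it is cohesive exactly when $x\leq m/(m-1)$. Longer cycles thus dissolve first. Four-cycles dissolve once $x>4/3$, which explains the example of Section \ref{sec:compare}.

At $x=3/2$, the cohesive graphs are the graphs that are generically rigid in the plane. Indeed, \citet{LY} show that the rank of $F$ in the planar rigidity matroid is $\min_{\cP}\sum_{B\in\cP}(2v(B)-3)$, and rigidity means that this rank is $2v(F)-3$.

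\subsection{Example 2: When Are Links and Triangles Enough?}

Let the true model have common exponent $x\leq 3/2$. By Theorem \ref{thm:class}, some model with exponent $x$ that uses only links and triangles is equivalent to it if and only if every component of every true type is a link or a triangle. In a links and triangles model,
\[
\pi_{\rm link}\sim\beta_{\rm link}+n\beta_{\rm triangle},\qquad
\pi_{\rm triangle}\sim\beta_{\rm triangle}+\pi_{\rm link}^3 .
\]
So the two moments used by Chandrasekhar and Jackson determine that model.

For instance, suppose that only ``houses'' form: five nodes arranged as a four-cycle with a triangle on one side. For $4/3<x\leq3/2$ the components of a house are one triangle and three links. The misspecified links and triangles model then brackets every monotone outcome. For $x\leq 4/3$ the four-cycle is cohesive, and no such model does.

\section{Concluding Remarks}

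Within the class of SUGMs, matching the frequencies of the pieces of the generating subgraphs is enough to bracket every monotone outcome. For power sequences it is also necessary. When all types form in comparable numbers, what has to be specified correctly is the list of cohesive components.

The results have limits. The true model must itself be a SUGM. The bracket can be wide for an outcome that is very sensitive to a rescaling of the rates. Our constant $K$ grows quickly with $k$, so Theorem \ref{thm:main} does not give useful numerical bounds for networks the size of a village. The best power of the logarithm remains open, as does the case of subgraphs that grow with $n$.

\appendix

\section{Proof of Theorem \ref{thm:main}}

\subsection{Preliminaries}

In this appendix, $c$ and $C$ denote positive constants that depend only on $k$ and $L$. For $a\in\mathbb{R}^{\cA}$ write $a^*_F=\sum_{A\supseteq F}a_A$, so that $\mu=\lambda^*$. Let $\bmu=\mu+\mu'$. Each member of $\cA$ has at most $2^k$ subsets, so
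\begin{equation}\label{upsum}
\sum_{B\supseteq F}\bmu_B\leq2^k\bmu_F\qquad\text{and}\qquad\sum_{B\in\cA}\bmu_B\leq2^k\Lambda .
\end{equation}
Let $D_Af(u)=f(u\cup A)-f(u)$. Conditioning on whether $A$ forms gives
\begin{equation}\label{russo}
\frac{\partial}{\partial\lambda_A}\E f(g(\lambda))=\E\, D_Af(g(\lambda)).
\end{equation}

We use two classical results. The first is the inequality of \citet{Har}: increasing functions of independent variables are nonnegatively correlated. The second is Kantorovich duality on a finite space \citep[see][]{Str}: if a cost $d\geq 0$, not necessarily symmetric, vanishes on the diagonal and satisfies the triangle inequality, then
\begin{equation}\label{duality}
\min_{\text{couplings}}\E\, d(g',g)=\max\left\{\E f(g')-\E f(g):\ f(u')-f(u)\leq d(u',u)\ \ \forall u,u'\right\}.
\end{equation}

\subsection{From Frequencies to Direct Rates}

Define
\[
M_F=\max_{\cP}\prod_{B\in\cP}\bmu_B,\qquad \rho=\max_{F\in\cF}\frac{|\mu_F-\mu'_F|}{M_F},
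\]
where $\cP$ ranges over the partitions of $F$, and $M_\emptyset=1$. Note that $M_F\geq\bmu_F$, and that $M_SM_{F\setminus S}\leq M_F$ for $S\subseteq F$.

\begin{lem}\label{lem:rates}
$c\kappa\leq\rho\leq C\kappa$.
\end{lem}

\begin{proof}
If $F\subseteq g(\lambda+\lambda')$, assign each link of $F$ to a formed subgraph that contains it. This partitions $F$ into parts lying in distinct formed subgraphs. A union bound gives $\Pr(F\subseteq g(\lambda+\lambda'))\leq CM_F$.

Let $f$ be the indicator of containing $F$. Then $D_Af(u)$ is the indicator that $\emptyset\neq F\setminus u\subseteq A$. Integrating \eqref{russo} along $\lambda_t=(1-t)\lambda+t\lambda'$ gives
\begin{equation}\label{triangular}
\pi'_F-\pi_F=\sum_{\emptyset\neq S\subseteq F}(\mu'_S-\mu_S)\,\omega_{F,S},\qquad
\omega_{F,S}=\int_0^1\Pr\left(F\setminus g(\lambda_t)=S\right)dt .
\end{equation}
Here $\omega_{F,F}\geq e^{-kL}$ and $0\leq\omega_{F,S}\leq CM_{F\setminus S}$. For $F\in\cF$, the left side is at most $C\kappa M_F$ in absolute value. Solving for the term $S=F$ and using induction on $|F|$ gives $|\mu'_F-\mu_F|\leq C\kappa M_F$. So $\rho\leq C\kappa$.

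For the other inequality we may assume $\rho\leq1/2$, since $\kappa\leq1$. By \eqref{triangular}, $|\pi'_F-\pi_F|\leq C\rho M_F$. Take a partition attaining $M_F$. Each part $B$ has $M_B=\bmu_B$, so $|\mu_B-\mu'_B|\leq\bmu_B/2$ and hence $\mu_B\geq\bmu_B/4$. By Harris's inequality, $\pi_F\geq\prod_B(1-e^{-\mu_B})\geq cM_F$. Thus $\kappa\leq C\rho$.
\end{proof}

\subsection{A Concentration Lemma}

The next lemma is of the type proved by \citet{KV00}. We include a short proof of the form we need.

\begin{lem}\label{lem:conc}
Let $X_i$ be finitely many independent Bernoulli variables with means $q_i>0$. For a set $T$ of indices, let $q^T=\prod_{i\in T}q_i$ and $Z_T=\prod_{i\in T}X_i/q_i$. Let $Y=\sum_{|T|\leq k}w_TZ_T$, where $w_T\geq0$, $\sum_Tw_T\leq1$, and
\[
\sum_{T\supseteq S}w_T\leq\sigma q^S\qquad\text{for every }S\neq\emptyset .
\]
If $\gamma\in(0,1]$, $j\geq1$ is an integer, and $200j^2(2jk)^k\sigma\leq\gamma^2$, then
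\[
\E\left(|Y-\E Y|-\gamma\right)_+\leq e^{-j}.
\]
\end{lem}

\begin{proof}
Since $\E Z_T=1$,
\[
\E(Y-\E Y)^{2j}=\sum_{T_1,\ldots,T_{2j}}\Big(\prod_rw_{T_r}\Big)\,\E\prod_r(Z_{T_r}-1).
\]
A term vanishes unless every $T_r$ meets another member of the tuple. Writing $U_r=T_1\cup\cdots\cup T_{r-1}$, we have $\E\prod_rZ_{T_r}=\prod_r1/q^{T_r\cap U_r}$. This expectation does not increase when factors $Z_{T_r}$ are omitted, so $|\E\prod_r(Z_{T_r}-1)|\leq2^{2j}\,\E\prod_rZ_{T_r}$.

For a nonvanishing term, the intersection graph of the tuple has at most $j$ connected components. The tuple can therefore be reordered so that at least $j$ of its members meet an earlier member. For any set $U$ with $|U|\leq2jk$,
\[
\sum_{T:\,T\cap U\neq\emptyset}\frac{w_T}{q^{T\cap U}}\leq\sum_{S\subseteq U,\ 1\leq|S|\leq k}\sigma\ \leq\ \zeta:=(2jk)^k\sigma\leq1,
\]
while the same sum over $T$ disjoint from $U$ is at most one. Fix the reordering and the set of positions that meet an earlier member, and sum over $T_{2j},\ldots,T_1$ in turn. We obtain
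\[
\E(Y-\E Y)^{2j}\leq2^{2j}\,(2j)!\,2^{2j}\zeta^j\leq(64j^2\zeta)^j\leq\gamma^{2j}e^{-j}.
\]
The lemma follows because $(|y|-\gamma)_+\leq(y/\gamma)^{2j}$.
\end{proof}

\subsection{The Comparison Inequality}

Call $f$ \emph{admissible} if $0\leq D_Af\leq1$ for all $A\in\cA$. Admissible functions are increasing.

\begin{prop}\label{prop:compare}
There is $K_0=K_0(k,L)$ with the following property. Let $\eps\in(0,1/2]$, $\delta>0$, and $\kappa\leq(\eps/\log(3+\Lambda/\delta))^{K_0}$. Then for every admissible $f$ and $s\in[0,1]$,
\[
\E f(g(s\lambda'))\leq\E f(g((s+\eps)\lambda))+\delta .
\]
\end{prop}

\begin{proof}
If $\rho=0$, then $\mu=\mu'$ and so $\lambda=\lambda'$. Assume $\rho>0$, and set
\[
\gamma=\frac{\eps}{15k2^k},\qquad j=\left\lceil\log\left(3+k2^{k+2}\Lambda/\delta\right)\right\rceil .
\]
Define $\rho_k=\rho$ and, for $r=k,\ldots,1$,
\[
\theta_r=\rho_r^{1/k},\qquad\rho_{r-1}=C_1\theta_r,
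\]
where $C_1=C_1(k)\geq1$ is fixed in Step 2. By Lemma \ref{lem:rates}, every $\theta_r$ is at most $C\kappa^{1/k^k}$. Also $j\leq C\log(3+\Lambda/\delta)$ and $\eps/\log(3+\Lambda/\delta)\leq1/2$. So, given the constant $C_2=C_2(k,L)$ of \eqref{qbound} below, we can choose $K_0$ large enough that
\begin{equation}\label{small}
\theta_r\leq\gamma\qquad\text{and}\qquad200j^2(2jk)^k(C_2/\eps)^k\theta_r\leq\gamma^2\qquad\text{for all }r.
\end{equation}
In particular $\rho=\rho_k\leq\cdots\leq\rho_1\leq1$.

\medskip\noindent\emph{Step 1: The reserve.}
Let $(X_B)_{B\in\cA}$ be independent Bernoulli variables with means $q_B=1-\exp(-\eps2^{-k-1}\mu_B)$. Let $R$ be the union of the $B$ with $X_B=1$.

There is a coupling with $R\subseteq g(\eps\lambda/2)$. To construct it, replace each Poisson arrival $A$ in $g(\eps\lambda/2)$ by a uniformly chosen subset of $A$. The sets $B$ then arrive independently, at rates of at least $\eps2^{-k-1}\mu_B$, and we thin them to these rates.

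For admissible $f$ and $a\in\mathbb{R}^{\cA}$, put
\[
\cL_f(a)=\sum_Aa_A\,\E D_Af(R).
\]
Since $D_Bf\leq D_Af$ for $B\subseteq A$, we have
\begin{equation}\label{Lmu}
\cL_f(\bmu)\leq2^k\cL_f(\lambda+\lambda').
\end{equation}
Steps 2 and 3 prove that
\begin{equation}\label{generator}
\cL_f(\lambda')\leq(1+\eps/2)\,\cL_f(\lambda)+\delta\qquad\text{for every admissible }f.
\end{equation}

\medskip\noindent\emph{Step 2: Cancelling the difference.}
We construct vectors $a^k=\lambda'-\lambda,\ a^{k-1},\ldots,a^0=0$. Each $a^r$ is supported on sets of at most $r$ links and satisfies, for all $F\in\cA$,
\begin{equation}\label{invariant}
\sum_{A\supseteq F}|a^r_A|\leq\bmu_F\qquad\text{and}\qquad|(a^r)^*_F|\leq\rho_rM_F .
\end{equation}
Both conditions hold for $r=k$.

Suppose that $a=a^r$ is given, with $r\geq1$, and write $\theta=\theta_r$. For each $A$ with $|A|=r$ and $a_A\neq0$, choose a partition $\cP_A$ of $A$ that maximizes
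\[
\prod_{B\in\cP}(\theta\bmu_B).
\]
All factors are positive by \eqref{invariant}. Call $A$ \emph{whole} if $\cP_A=\{A\}$, and \emph{split} otherwise.

Merging parts cannot increase the product. So if $B_1,\ldots,B_p$ are $p\geq2$ distinct parts of some $\cP_A$, then $\bmu_{B_1\cup\cdots\cup B_p}\leq\theta\prod_i\bmu_{B_i}$. With the first condition in \eqref{invariant}, this shows that for any $p\geq 2$ distinct sets $B_1,\ldots,B_p$,
\begin{equation}\label{merge}
\sum_{A:\ B_1,\ldots,B_p\in\cP_A}|a_A|\ \leq\ \theta\prod_{i=1}^p\bmu_{B_i}.
\end{equation}

Subdividing a part cannot increase the product either. So every part $B$ of every $\cP_A$ satisfies
\begin{equation}\label{refine}
\rho_rM_B=\theta^kM_B\leq\theta\bmu_B .
\end{equation}
This has two consequences. First, $a_A=a^*_A$ when $|A|=r$, and so
\begin{equation}\label{whole}
|a_A|\leq\theta\bmu_A\qquad\text{for every whole }A.
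\end{equation}
Second, every part $B$ has $|\mu_B-\mu'_B|\leq\rho M_B\leq\theta\bmu_B\leq\bmu_B/2$. Hence $\mu_B\geq\bmu_B/4$. Since $\mu_B\leq L$, there is $C_2=C_2(k,L)\geq1$ with
\begin{equation}\label{qbound}
\bmu_B\leq(C_2/\eps)\,q_B\qquad\text{for every part }B.
\end{equation}

Define $a^{r-1}$ from $a$ by setting all coordinates of size $r$ to zero and, for each split $A$, adding $a_A$ to the coordinate of each of its parts. A nonempty set $F$ lies in at most one part of $A$, and only if $F\subseteq A$. So the first condition in \eqref{invariant} is preserved.

The value $a^*_F$ changes for two reasons. The whole sets containing $F$ contribute at most $2^k\theta\bmu_F$, by \eqref{whole} and \eqref{upsum}. The split sets $A\supseteq F$ contribute only if $F$ meets $p\geq2$ parts $B_1,\ldots,B_p$ of $\cP_A$. Group these sets by the partition $\{F_i\}=\{F\cap B_i\}$ that they induce on $F$. By \eqref{merge} and \eqref{upsum}, they contribute at most
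\[
\sum_{\{F_i\}}\ \sum_{B_1\supseteq F_1,\ldots,B_p\supseteq F_p}\theta\prod_i\bmu_{B_i}
\ \leq\ \theta\sum_{\{F_i\}}\prod_i2^k\bmu_{F_i}\ \leq\ k^k2^{k^2}\theta M_F .
\]
Since $\rho_r\leq\theta$, the second condition in \eqref{invariant} holds for $r-1$ with $C_1=1+2^k+k^k2^{k^2}$.

\medskip\noindent\emph{Step 3: The effect on $\cL_f$.}
We continue with the notation of Step 2. By \eqref{whole} and \eqref{small}, deleting the whole sets changes $\cL_f$ by at most $\gamma\cL_f(\bmu)$.

To treat the split sets, let $\alpha\geq0$ be the positive part or the negative part of $a$. Fix a linear order on $\cA$. For $B\in\cP_A$, let $T(A,B)$ be the set of parts of $\cP_A$ that precede $B$. Adding the parts one at a time,
\[
\E D_Af(R)=\sum_{B\in\cP_A}\E D_Bf\Big(R\cup\bigcup_{B'\in T(A,B)}B'\Big)
=\sum_{B\in\cP_A}\E\left[D_Bf(R)\,Z_{T(A,B)}\right].
\]
Here $Z_T=\prod_{B'\in T}X_{B'}/q_{B'}$. The second equality holds because weighting by $Z_T$ is the same as conditioning on $X_{B'}=1$ for all $B'\in T$.

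For each set $B$ that occurs as a part, define
\[
Y_B=\frac{1}{\bmu_B}\sum_{A\text{ split}:\ B\in\cP_A}\alpha_AZ_{T(A,B)}.
\]
Then
\begin{equation}\label{split}
\sum_{A\text{ split}}\alpha_A\Big(\E D_Af(R)-\sum_{B\in\cP_A}\E D_Bf(R)\Big)
=\sum_B\bmu_B\,\E\left[D_Bf(R)\,(Y_B-\E Y_B)\right].
\end{equation}
The weights in $Y_B$ sum to at most one, by \eqref{invariant}. For a nonempty set $S$ of parts, \eqref{merge} and \eqref{qbound} show that the total weight of the terms with $T(A,B)\supseteq S$ is at most
\[
\theta\prod_{B'\in S}\bmu_{B'}\leq(C_2/\eps)^k\theta\, q^S .
\]
So Lemma \ref{lem:conc} applies to $Y_B$, by \eqref{small}. Since $0\leq D_Bf\leq1$,
\[
\left|\E\left[D_Bf(R)(Y_B-\E Y_B)\right]\right|\leq\gamma\,\E D_Bf(R)+e^{-j}.
\]
By \eqref{upsum}, the absolute value of \eqref{split} is at most $\gamma\cL_f(\bmu)+2^k\Lambda e^{-j}$.

Combining the whole sets with the two choices of $\alpha$,
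\[
|\cL_f(a^r)-\cL_f(a^{r-1})|\leq3\gamma\cL_f(\bmu)+2^{k+1}\Lambda e^{-j}.
\]
Now sum over $r$, and use \eqref{Lmu} and the definitions of $\gamma$ and $j$:
\[
|\cL_f(\lambda')-\cL_f(\lambda)|\leq\frac{\eps}{5}\left(\cL_f(\lambda)+\cL_f(\lambda')\right)+\frac{\delta}{2}.
\]
This implies \eqref{generator}, because $(1+\eps/5)/(1-\eps/5)\leq1+\eps/2$.

\medskip\noindent\emph{Step 4: Interpolation.}
Let $\nu_t=s(1-t)\lambda'+st(1+\eps/2)\lambda$ for $t\in[0,1]$. Put $f_t(u)=\E f(u\cup g(\nu_t))$ and $\phi(t)=\E f_t(R)$. Each $f_t$ is admissible. By \eqref{russo} and \eqref{generator},
\[
\phi'(t)=s\left[(1+\eps/2)\cL_{f_t}(\lambda)-\cL_{f_t}(\lambda')\right]\geq-\delta .
\]
Since $f$ is increasing, $\phi(0)\geq\E f(g(s\lambda'))$. By the coupling in Step 1 and the bound $\eps/2+s(1+\eps/2)\leq s+\eps$, we also have $\phi(1)\leq\E f(g((s+\eps)\lambda))$. The proposition follows.
\end{proof}

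\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) If $K\geq2K_0$, Proposition \ref{prop:compare} applies with $\delta/2$ in place of $\delta$. For the cost $d(u',u)=\mathbf{1}\{u'\not\subseteq u\}$, every function allowed in \eqref{duality} is admissible. Taking $s=1-\eps$ gives a coupling in which the left inclusion in \eqref{sandwich} fails with probability at most $\delta/2$. The hypothesis is symmetric in the two models, so exchanging them and taking $s=1$ does the same for the right inclusion. Join the two couplings by drawing the outer networks independently given $g(\lambda)$.

(ii) Write $g=g(\lambda)$, $g'=g(\lambda')$ and $\eta=\eps/(5k)$. For $K$ large enough, Proposition \ref{prop:compare} applies with $(\eta,\eta\Lambda)$ in place of $(\eps,\delta)$, and $\kappa\leq\eta$. For the cost $d(u',u)=|u'\setminus u|/k$, every function allowed in \eqref{duality} is admissible. By the proposition and \eqref{russo}, such a function satisfies
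\[
\E f(g')\leq\E f(g((1+\eta)\lambda))+\eta\Lambda\leq\E f(g)+2\eta\Lambda .
\]
So some coupling has $\E|g'\setminus g|\leq2k\eta\Lambda$. Comparing link frequencies gives $\E|g|-\E|g'|\leq k\kappa\Lambda$. Hence
\[
\E|g\triangle g'|=2\,\E|g'\setminus g|+\E|g|-\E|g'|\leq5k\eta\Lambda=\eps\Lambda .\qedhere
\]
\end{proof}

\section{Proofs for Large Networks}

Let $k$ bound the number of links in all the graphs under consideration. Constants may now depend on the sequences, but not on $n$. In a power sequence the direct rate of a link tends to zero, so the sequence is $L$-bounded for large $n$, whatever $L>0$ is. If $S$ is a nonempty subgraph of a type $H_\ell$, then $\pi_S\geq1-e^{-\mu_S}\geq cn^{x_\ell-v(S)}$. Therefore
\begin{equation}\label{diverge}
\E N_S\geq cn^{x_\ell}.
\end{equation}

\begin{lem}\label{lem:power}
In a power sequence, each fixed graph $F$ has $\pi_F=bn^{-h}(1+O(n^{-\xi}))$ for some $h$ and some $b,\xi>0$.
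\end{lem}

\begin{proof}
Sequences of this form are closed under sums and products. Those that tend to zero keep this form under the maps $t\mapsto-\log(1-t)$, $t\mapsto e^{-t}$ and $t\mapsto 1-e^{-t}$.

For nonempty $T\subseteq F$, let $\tau_T=\sum_{A:A\cap F=T}\lambda_A$. The number of copies of a type that meet $F$ in exactly $T$ is a polynomial in $n$. So $\tau_T$ is either zero, or of the stated form and tending to zero. The events that some subgraph meeting $F$ in exactly $T$ forms are independent across $T$. Hence $\pi_F$, which is positive, is a finite sum of products of factors $e^{-\tau_T}$ and $1-e^{-\tau_T}$.
\end{proof}

\begin{lem}\label{lem:var}
In any nonzero SUGM that gives equal rates to isomorphic subgraphs, and for $n\geq2k$,
\[
\var(N_F)\leq C\,\frac{(\E N_F)^2}{\min_{\emptyset\neq S\subseteq F}\E N_S}.
\]
\end{lem}

\begin{proof}
Let $\Phi$ be the minimum in the denominator, and let $U$ be any set of at most $k^2$ links. Adding $U$ to $g$ can only create copies $F'$ of $F$ for which $S=F'\cap U$ is nonempty. For each $S$ there are at most $Cn^{v(F)-v(S)}$ such copies. Each is present in $g\cup U$ with probability $\Pr(F'\setminus S\subseteq g)$, which is at most $\pi_F/\pi_S$ by Harris's inequality. So
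\[
\E N_F(g\cup U)\leq(1+C/\Phi)\,\E N_F .
\]

Fix a copy $F'$, and list in some order the collections of at most $k$ subgraphs that cover it. Let $U_i$ be the union of the $i$th collection, and let $\mathcal{E}_i$ be the event that it is the first collection all of whose members form. The events $\mathcal{E}_i$ partition $\{F'\subseteq g\}$. Given that the $i$th collection forms, $\mathcal{E}_i$ is decreasing in the remaining indicators. Harris's inequality therefore gives $\E[N_F\mid\mathcal{E}_i]\leq\E N_F(g\cup U_i)$ whenever $\Pr(\mathcal{E}_i)>0$. Multiplying by $\Pr(\mathcal{E}_i)$ and summing over $i$ and $F'$ gives $\E N_F^2\leq(1+C/\Phi)(\E N_F)^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:iff}]
Suppose that the frequencies agree to first order. By Lemma \ref{lem:power}, $\kappa=O(n^{-\xi})$ for some $\xi>0$. Since $\Lambda=O(n^2)$, Theorem \ref{thm:main}(i) applies for large $n$, with $\delta=1/n$ and any fixed $\eps\leq1/2$. Larger $\eps$ follow by monotonicity.

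For the converse we use two observations. First, for $t\in(0,1]$,
\begin{equation}\label{thin}
\Pr(F\subseteq g(t\lambda))\geq t^k\,\Pr(F\subseteq g(\lambda)).
\end{equation}
This follows by keeping each Poisson arrival with probability $t$, since at most $k$ arrivals are needed to cover $F$. Second, suppose that $g_1\subseteq g_2$ with probability tending to one, and that $N_F(g_1)/\E N_F(g_1)\to1$ in probability. Then $\E N_F(g_2)\geq(1-o(1))\E N_F(g_1)$.

Assume that the sequences are monotone equivalent, and let $F$ be a subgraph of a type of $\lambda$. By \eqref{diverge} and Lemma \ref{lem:var}, the count of each nonempty $S\subseteq F$ is concentrated in $g(\lambda)$. The right inclusion in \eqref{sandwich} and the two observations give $\pi_S\leq(1+o(1))(1+\eps)^k\pi'_S$.

By \eqref{thin}, the expected counts of all such $S$ then diverge in $g((1-\eps)\lambda')$. Lemma \ref{lem:var} shows that $N_F$ is concentrated there too, and the left inclusion gives $(1-\eps)^k\pi'_F\leq(1+o(1))\pi_F$. As $\eps$ is arbitrary, $\pi_F/\pi'_F\to1$. If $F$ is a subgraph of a type of $\lambda'$, the same argument applies with the two inclusions used in the opposite order.
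\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:one}]
By Lemma \ref{lem:power}, the expected counts of the graphs in $\cH$ grow polynomially. By Lemma \ref{lem:var} and Chebyshev's inequality, there is $\xi>0$ such that, with probability tending to one, $|N_F(g)/\E N_F(g)-1|\leq n^{-\xi}$ for all $F\in\cH$. On this event, and for large $n$, the true model is a fit and every fit has $\kappa\leq2t_n$ and $\Lambda\leq Ln^2$. Apply Theorem \ref{thm:main}(i) with $\delta=1/n$ and $\eps_n=t_n^{1/(2K)}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:components}]
Let $\psi(F)=v(F)-x$. For sets of links with $A\cap B\neq\emptyset$,
\[
\psi(A\cup B)\leq\psi(A)+\psi(B)-\psi(A\cap B).
\]
Among the partitions $\cP$ of the graph that minimize $\sum_{B\in\cP}\psi(B)$, take one with the fewest parts. Its parts are cohesive, since otherwise subdividing one would lower the sum.

Let $A$ be a cohesive subgraph, and let $B_1,\ldots,B_p$ be the parts that it meets. Add them to $A$ one at a time. Each $B_i$ meets the preceding union in $A\cap B_i$, so
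\[
\psi(B_1\cup\cdots\cup B_p)\leq\psi(A)+\sum_i\left(\psi(B_i)-\psi(A\cap B_i)\right)\leq\sum_i\psi(B_i).
\]
Merging these parts does not raise the sum, and so $p=1$. Every cohesive subgraph thus lies in one part, and the parts are exactly the components.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:class}]
Let $\sub(F,H)$ be the number of copies of $F$ in $H$, and let $w_F=\sum_\ell y_\ell\,\sub(F,H_\ell)$. Summing $\mu$ over the copies of $F$ on $n$ nodes shows that
\[
\mu_F=\left(\aut(F)\,w_F+o(1)\right)n^{x-v(F)}.
\]
The same formula holds for $\mu'_F$, so $\bmu_F$ has exact order $n^{x-v(F)}$ for each $F\in\cF$. It follows that $M_F$ has the order of $\bmu_F$ if $F$ is cohesive, and that $\bmu_F=o(M_F)$ otherwise.

Hence $\rho\to0$ if and only if $w_F=w'_F$ for every cohesive $F$. (Outside $\cF$ both numbers are zero.) By Lemma \ref{lem:rates} and Theorem \ref{thm:iff}, this condition characterizes monotone equivalence.

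By Lemma \ref{lem:components}, each copy of a cohesive $F$ in $H_\ell$ lies in exactly one component. So
\[
w_F=\sum_{J\text{ cohesive}}z_J\,\sub(F,J).
\]
When the cohesive graphs are ordered by their numbers of links, this system is triangular with unit diagonal. Thus the $w_F$ agree on all cohesive $F$ if and only if the profiles agree.

Finally, a cohesive graph is its own only component. The unique sequence with exponent $x$, cohesive types and profile $z$ is therefore the one whose types are the $J$ with $z_J>0$, with $b_J=\aut(J)\,z_J$.
\end{proof}

\end{document}
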